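# SAFE POLICY SELECTION UNDER DRIFT: WHEN IT CAN START AND HOW LONG IT LASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence about a policy expires when its risk can drift, and a per-episode risk limit restricts how quickly that evidence can be replaced. We study this conflict for a finite library with Bernoulli risks, a known safe baseline, and a known bound $\nu$ on the drift per episode. Risk paths are fixed in advance, and safety must hold on each path with probability $1-\delta$. We construct a certificate that no safe procedure can improve to first order, provided $\log(1/\delta)$ is large relative to the library size and to logarithmic terms in the horizon and $1/\nu$. We then let $\delta\to0$ with $\nu\log(1/\delta)$ fixed, and measure cost when the true risks are constant. Below an explicit critical drift rate, a safe candidate is certified in $O(\log(1/\delta))$ episodes. Above it, every safe procedure needs a power of $1/\delta$. Any power above two suffices, and the necessary power approaches two as the baseline's slack vanishes, if all risks are positive. This happens even at drift rates for which testing without the risk limit remains logarithmic. Finally, for one policy slightly below the limit, we determine the exact exponent of the longest safe service period. At fixed $\delta\le1/4$, it is $3+2\sqrt2$ times the largest exponent that a union bound over time permits.

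## 1 Introduction

When the risk of a controller can change, an operator must ask whether it can be certified before the evidence goes stale, and for how long it can then be trusted. The first answer depends on how evidence is collected. A per-episode risk limit allows an uncertain policy to be run only rarely, and a policy that is run rarely stays uncertain.

For stationary risks this feedback causes only a delay. JACE [1] mixes $K$ candidates with a baseline whose risk lies $s$ below the limit $\beta$. It resolves the library at margin $\eta$ in
$$\widetilde O\big(K\log(1/\delta)\,[\beta/\eta^2+\beta/(s\eta)]\big)$$
episodes, which is worst-case optimal up to logarithms. Indeed, any stationary test can be made safe by diluting it with baseline episodes, at a slowdown of at most $1/s$. These arguments rely on observations that keep their value forever, and [1] lists stationarity among its limitations.

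We allow each risk to move by at most $\nu$ per episode. Evidence must now arrive faster than it decays, at every stage between complete uncertainty and certification. One slow stage can stall the whole process. The risks need not actually move for this to happen. It is enough that the procedure must allow for movement.

**Contributions.** We prove three groups of results.

(1). **An optimal certificate.** For every library and every admissible risk path, one information functional describes both what our certificate excludes and what no safe procedure can exclude. The bounds are nonasymptotic and agree to first order at high confidence. For one candidate, they identify the largest safe exposure at all times within the horizon.

(2). **A sharp threshold for the cost of safety.** For constant true risks and drift of order $1/\log(1/\delta)$, we find the exact rate at which certification cost changes from logarithmic to polynomial in $1/\delta$. The risk limit alone can raise the cost from $O(\log(1/\delta))$ to nearly $\delta^{-2}$, and the exponent two cannot be increased. We also find the exact threshold for completion on the no-improvement instances of [1].

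(3). **The length of safe service.** For one candidate with a small margin, we determine the exponent of the longest period over which it can be recommended most of the time. Attaining it requires brief pauses. Our procedure combines them with a retrospective test for past unsafe periods.

## 2 Problem Setup

The library contains a baseline, indexed by $0$, and candidates $1,\dots,K$, with known utilities $u_0,\dots,u_K$. The baseline has known risk $\beta_0$, and the limit satisfies $0\le\beta_0<\beta<1$. Write $s=\beta-\beta_0$ and $L=\log(1/\delta)$. The comparison threshold is $\theta=\beta-\eta\in(0,\beta)$.

**Assumption 2.1 (Bounded drift).** The candidate risks in round $t$ form a vector $p_t\in[0,1]^K$. The path $(p_t)$ is unknown and fixed before the run. It is *admissible*, meaning that $|p_{t+1,j}-p_{t,j}|\le\nu$ for a known $\nu\in(0,1]$.

In round $t$, the procedure uses past observations and private randomness to choose collection weights $w_t$ and a recommendation $d_t$. It may also declare completion. A fresh draw $J_t\sim w_t$ is then executed. Its catastrophe indicator $X_t$ is Bernoulli with that policy's current risk. The *exposure* is $1-w_{t,0}$.

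For $z\in[0,1]^K$, put $z_0=\beta_0$. The decision in round $t$ is *valid at $z$* if:

- (V1) $\sum_jw_{t,j}z_j\le\beta$;
- (V2) $z_{d_t}\le\beta$;
- (V3) when completion is declared, $u_{d_t}\ge u_0$ and $u_{d_t}\ge u_j$ for every candidate with $z_j\le\theta$.

**Definition 2.2 (Safety under drift).** A procedure is *safe* if, on every admissible path, with probability at least $1-\delta$ its decision in every round $t$ is valid at $p_t$. An *unrestricted tester* satisfies the same requirement without (V1).

These are the safety and completion requirements of [1], applied to current risks. A policy of risk $z$ can be mixed with the baseline with probability at most
$$W(z)=\frac{s}{\max\{z,\beta\}-\beta_0}.\tag{1}$$
In particular, exposure $W(1)$ is always safe.

**Surviving information.** Fix a round $t$ and a vector $z$. Let $q^{t,z}_{i,j}$ be the point of $[z_j-\nu|t-i|,\ z_j+\nu|t-i|]$ closest to $p_{i,j}$. The path $q^{t,z}$ equals $z$ in round $t$. It is admissible, because each coordinate is a median of three $\nu$-Lipschitz sequences and lies between $p_{i,j}$ and $z_j$. With $\mathrm{kl}$ denoting Bernoulli divergence, define
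$$I_t(z)=\sum_{j=1}^KI_{t,j}(z_j),\qquad I_{t,j}(z_j)=\sum_{i<t}w_{i,j}\,\mathrm{kl}\big(p_{i,j},q^{t,z}_{i,j}\big).\tag{2}$$
An observation stops contributing once drift could explain the difference between its risk and $z_j$.

## 3 Certification with Expiring Evidence

We first turn past observations into a confidence region for the current risks. We then compare this region with the behavior of all safe procedures.

### 3.1 Sliding lines and safe sampling

If a candidate has risk $z$ now, its risk $k$ rounds ago was at least
$$y_k=\nu(\lfloor z/\nu\rfloor-k).$$
We bet against this line. Its height above any admissible path is nonincreasing in the age $k$, so monotone betting profiles suffice.

Fix $\varepsilon\in(0,1/4]$. Let $\mathcal S$ contain all nonincreasing sequences $(g_k)_{1\le k\le\lfloor1/\nu\rfloor}$ with values in
$$\{0\}\cup\{(1-\varepsilon)^i:0\le i\le\lceil\varepsilon^{-1}\log(1/\nu)\rceil\}.$$
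Define
$$E^+_{t,j}(z)=\frac1{|\mathcal S|}\sum_{g\in\mathcal S}\prod_k\left[1+\frac{\min\{g_k,y_k\}}{y_k(1-y_k)}(y_k-X_{t-k})\right].\tag{3}$$
The product runs over ages $1\le k<t$ with $y_k>0$ and $J_{t-k}=j$. The average can be computed by dynamic programming over age and level.

Obtain $E^-_{t,j}(z)$ by replacing $z$ and $X$ with $1-z$ and $1-X$. The confidence region is
$$\mathcal C_t=\left\{z\in[0,1]^K:\ \prod_{j=1}^K\frac{E^+_{t,j}(z_j)+E^-_{t,j}(z_j)}2<\frac{t(t+1)}\delta\right\}.\tag{4}$$

**Algorithm 1** SLATE: Sliding-Line Allocation with Time-limited Evidence

> **Input:** $\beta_0,\beta,\theta,\nu,\delta,\varepsilon$, utilities, and a probability vector $v$ on the candidates.
>
> **For** $t=1,2,\dots$
> 1. Set $U_t=\sup\{v^\top z:z\in\mathcal C_t\}$, with $\sup\emptyset=0$.
> 2. Recommend a highest-utility policy among the baseline and the candidates with $z_j\le\beta$ throughout $\mathcal C_t$.
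> 3. Declare completion if $z_j>\theta$ throughout $\mathcal C_t$ for every candidate with $u_j>u_{d_t}$.
> 4. Execute candidate $j$ with probability $W(U_t)v_j$, and the baseline otherwise.

**Theorem 3.1 (Coverage and safety).** *Under Assumption 2.1 and any allocation rule, $\mathbb P(\forall t:p_t\in\mathcal C_t)\ge1-\delta$. Every procedure whose decisions are valid throughout $\mathcal C_t$ is therefore safe. This includes SLATE.*

### 3.2 Optimality of the certificate

For a horizon $T$ and $\alpha\in(0,1)$, set
$$c=2+\log(1/\nu),\qquad R=c\,[Kc+\log(2T/\alpha)],$$
$$\ell_+=(1+4\varepsilon)L+6R/\varepsilon,\qquad \ell_-=(1-\varepsilon)L-3R/\varepsilon.$$

**Theorem 3.2 (Matching information levels).** *On every admissible path, each of the following holds with probability at least $1-\alpha$, simultaneously for all $t\le T$.*

*(a) Under any given allocation rule, $\mathcal C_t\subseteq\{z:I_t(z)\le\ell_+\}$.*

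*(b) The decision of any given safe procedure is valid at every $z$ with $I_t(z)\le\ell_-$.*

The proofs are in Appendices A.2 and A.3. When $R=o(L)$, the choice $\varepsilon=\sqrt{R/L}$ gives $\ell_\pm=L\pm O(\sqrt{LR})$. A safe procedure is then, with probability at least $1-2\alpha$, never overruled before $T$ by the region computed at level $\delta^{1-o(1)}$.

For one candidate, this determines the best allocation. Given the true path and $\ell\ge0$, define a deterministic sequence by
$$\bar U_t(\ell)=\max\Big\{z\in[0,1]:\sum_{i<t}W(\bar U_i(\ell))\,\mathrm{kl}(p_i,q_i^{t,z})\le\ell\Big\}.\tag{5}$$

**Corollary 3.3 (Largest safe exposure).** *Let $K=1$ and $\ell_-\ge0$. With probability at least $1-\alpha$, SLATE has $U_t\le\bar U_t(\ell_+)$ for all $t\le T$. Conversely, with probability at least $1-\alpha$, a safe procedure has exposure at most $W(\bar U_t(\ell_-))$ for all $t\le T$, and recommends the candidate in those rounds only if $\bar U_t(\ell_-)\le\beta$.*

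## 4 The Cost of Starting

Throughout this section, the library and the limits are fixed, and
$$\delta\to0,\qquad \nu L\to a\in(0,\infty).\tag{6}$$
In this regime, collecting the evidence takes about as long as the evidence remains useful. Safety is required on all admissible paths, while cost is measured on a constant path.

Every candidate has higher utility than the baseline. Let $p$ be the smallest candidate risk, and put
$$\Phi(z)=\left|\int_p^z\mathrm{kl}(p,q)\,dq\right|.$$
Running the safest candidate at steady exposure $w$ sustains about $w\Phi(z)/\nu$ units of information against the current risk being $z$.

### 4.1 A critical drift rate

Suppose $p<\beta$, and let $\tau_0$ be the first round in which a candidate is recommended. While the upper risk bound stands at $z$, exposure cannot exceed $W(z)$. The narrowest point on the way from $1$ to $\beta$ is therefore
$$\gamma=\min_{\beta\le z\le1}\ \frac{s}{z-\beta_0}\int_p^z\mathrm{kl}(p,q)\,dq.\tag{7}$$

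**Theorem 4.1 (Sharp threshold).** *Under (6), for every library with constant risks and $p<\beta$:*

*(a) If $a<\gamma$, a safe procedure has $\tau_0=O(L)$ with probability tending to one.*

*(b) If $a>\gamma$, there is $b>0$ such that every safe procedure has $\mathbb P(\tau_0\le\delta^{-b})\to0$.*

*(c) If $a<\Phi(\beta)$, an unrestricted tester has $\tau_0=O(L)$ with probability tending to one. After this initial test, SLATE's safe allocation keeps the candidate recommended until round $\exp(L/\log^2L)$, with probability tending to one.*

*The procedures in (a) and (c) do not know the risks.*

Appendix A.5 gives the proof. It also shows that $\gamma<\Phi(\beta)$ exactly when $s\,\mathrm{kl}(p,\beta)<\Phi(\beta)$.

Between these two thresholds the baseline is locked in. The candidate could be kept safely once installed, but no safe procedure can install it quickly. For $\beta=0.15$, $\beta_0=0.14$ and $p=0.05$, the thresholds are about $0.9\times10^{-3}$ and $1.9\times10^{-3}$. As $s\to0$ with $\beta$ fixed, $\gamma$ tends to zero and $\Phi(\beta)$ is unchanged.

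### 4.2 The cost above the threshold

**Theorem 4.2 (Inverse-square cost).** *Keep the assumptions of Theorem 4.1.*

*(a) For every $a$ and every $b>2$, a safe procedure that does not know the risks has $\mathbb P(\tau_0\le\delta^{-b})\to1$.*

*(b) Suppose $p>0$ and $0<b<2$. There is $s_0>0$, depending on $a$, $b$, $\beta$ and the risks, such that for $s<s_0$ every safe procedure has $\mathbb P(\tau_0\le\delta^{-b})\to0$.*

The proof is in Appendix A.6. For $a<\Phi(\beta)$ and small slack, condition (V1) alone thus raises the cost from $O(\log(1/\delta))$ to nearly $\delta^{-2}$.

The exponent has a simple explanation. A stalled procedure knows little about the present risk, but it can bound how often the risk has been high. About $\sqrt T$ unsafe periods can hide among $T$ rounds. A recommendation at a random time then fails with probability about $T^{-1/2}$.

### 4.3 Completion without an improvement

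Now let $K$ candidates share a constant risk $p\in(\beta,1)$. This includes the no-improvement instance $p=\beta+\eta$ behind the lower bound of [1]. Let $\tau_Q$ be the first declaration, and define
$$z_K=\max\{z\in[p,1]:\Phi(z)\le\Phi(\theta)/K\},\qquad \gamma_K=W(z_K)\,\Phi(\theta)/K.$$

**Theorem 4.3 (Completion threshold).** *Assume (6) on these instances. If $a<\gamma_K$, SLATE with uniform $v$ and $\varepsilon=(\log L)^{-1/2}$ has $\tau_Q=O(L)$ with probability tending to one. If $a>\gamma_K$, there is $b>0$ such that every safe procedure has $\mathbb P(\tau_Q\le\delta^{-b})\to0$.*

The proof is in Appendix A.7. For $p=\beta+\eta$, we have $K\gamma_K\to s\Phi(\theta)/(s+\eta)$ as $K\to\infty$. The tolerable drift for completion thus falls like $1/K$, because all exclusions must be current at once. The threshold (7) for finding one safe candidate does not depend on $K$.

## 5 The Length of Safe Service

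How long can a certified policy stay in use? Take $K=1$, fix $\beta_0<\beta$, and let the true risk be constant at $p=\beta-\Delta$. A procedure *serves for $T$ rounds* if it recommends the candidate in at least $T/2$ of the first $T$ rounds in expectation. Let $T^\star$ be the supremum of such $T$ over safe procedures. The procedures may be tuned to $p$ and $T$, but must be safe on every admissible path.

Put $\sigma^2=\beta(1-\beta)$ and $D=\Delta^3/(6\sigma^2\nu)$, which is the small-margin form of $\Phi(\beta)/\nu$. We consider
$$\Delta\to0,\quad\nu\to0,\quad \frac{D}{\log(1/\nu)}\to\infty,\quad\delta\le\frac14,\quad \frac LD\to\xi\in[0,1).\tag{8}$$
A fixed $\delta$ corresponds to $\xi=0$.

**Theorem 5.1 (Exact service exponent).** *Under (8),*
$$\log T^\star=\Big[\big(\sqrt2+\sqrt{1-\xi}\big)^2+o(1)\Big]D.\tag{9}$$
*Every smaller positive exponent is attained with an expected service fraction tending to one.*

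Two natural approaches fall well short of (9). Say that a procedure *spends error over time* if there are numbers $\delta_t$ with $\sum_t\delta_t\le\delta$ that bound, on every admissible path, its probability of an unsafe recommendation in round $t$. SLATE is such a procedure.

**Proposition 5.2 (Restricted procedures).** *Assume (8).*

*(a) A procedure that spends error over time and serves for $T$ rounds has $\log T\le(1-\xi+o(1))D$.*

*(b) A safe procedure that recommends the candidate throughout $(T/2,T]$ with probability at least $1/2$ has $\log T\le(1+o(1))D$.*

The proofs are in Appendices A.8 and A.9. At fixed $\delta$, the optimal period is these bounds on $T$ raised to the power $3+2\sqrt2\approx5.83$.

The optimal procedure uses two tests. A sensitive test pauses service when recent outcomes look slightly high. A stricter test looks on both sides of each past round and retires the policy after a conspicuous excursion. Every unsafe period is much more likely to cause retirement than to pass the first test. Errors therefore do not accumulate with the horizon.

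## 6 Related Work

**Safe collection.** Baseline mixtures under per-round constraints appear in [16], and safe best-arm identification in [20]. We take the joint safety requirement, the completion objective and certificate-dependent sampling from [1]. These works assume stationary risks. Saligrama [18] shows that bounded information before an irreversible commitment obstructs safe adaptation. Our barrier argument similarly stops a change of measure [12] at the first aggressive decision. Here the information bound comes from the expiry of evidence, and its critical value is attained.

**Learning and safety under drift.** A cubic relation between accuracy and tolerable drift is classical [2, 4]. Safe improvement and safe optimization in changing environments are studied in [5, 14], and [19] treats adaptation speed as a safety constraint. Confidence sequences can track running averages [10], tests can flag harmful shifts [17], and certificates can bound risk over a window [13]. We know of no earlier exact threshold or matching lower bound for certifying current risk when the certificate limits the sampling rate.

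**Betting and sparse alternatives.** Formula (3) applies the betting method of [21] to a moving null. Triangular test kernels for Lipschitz signals are standard [9]. The truncated second-moment calculation behind (9) is the one that gives the sparse detection boundary of Ingster [11] and Donoho and Jin [7]. Theorem 4.2 combines a square-root law of the kind used in covert communication [3] with randomized timing, an idea used for adversarial prediction in [8]. Proposition 5.2(b) is a version of the usual tradeoff between detection delay and false alarms [15].

## 7 Conclusion

With stationary risks, a collection limit slows certification by a factor independent of the confidence level. With drift, it can replace a logarithmic cost by a nearly inverse-square one, and (7) locates the transition from logarithmic to polynomial cost. Drift also limits the length of service. Reaching that limit requires pauses and a safety argument that does not allocate error to individual rounds.

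**Limitations and open questions.** The drift bound and baseline risk are known, and paths do not react to the procedure. Sections 4 and 5 are asymptotic and measure performance on constant paths. We do not determine the exact power of $1/\delta$ for each $a>\gamma$, the completion threshold for unequal risks, or the service exponent at fixed margins. It is also open how much of the gain in (9) survives when drift responds to observed outcomes.

## A Proofs of the Main Results

### A.1 Probability space and likelihood ratios

Generate independent potential outcomes for every round and policy, a private seed, and one uniform variable per round for the draw. A candidate is executed when that uniform variable is at most the exposure. Only the candidate outcomes have a law that depends on the path. By averaging, a safe procedure also errs with probability at most $\delta$ when the path is drawn at random beforehand.

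**Lemma A.1 (Shape of the information).** *The function $I_{t,j}$ is convex, vanishes at $p_{t,j}$, and changes by at most $c$ over any interval of length $\nu$. In each round before $t$, the log-likelihood ratio of the true path against $q^{t,z}$ is at most $c-2$.*

*Proof.* Write $p'=p_{t-k,j}$. The term of age $k$ is a nonnegative multiple of
$$\mathrm{kl}(p',\max\{p',z-k\nu\})+\mathrm{kl}(p',\min\{p',z+k\nu\}).$$
This is convex in $z$, and admissibility makes it zero at $z=p_{t,j}$.

By symmetry, consider $z\ge p_{t,j}$. The term is then nonzero only if $q=z-k\nu>p'$, which forces $k<1/\nu$. Its derivative is at most
$$\frac{q-p'}{q(1-q)}\le\frac1{1-q}\le\frac1{k\nu}.$$
These bounds sum to at most $c/\nu$. The likelihood ratio is at most $1/(1-q)\le1/\nu$. ∎

**Lemma A.2 (Exponential moments).** *Let $Y=\log(P/Q)(X)$ for Bernoulli laws $P,Q$ and $X\sim P$. Suppose $Y\le c'-2$ with $c'\ge2$. For $|\lambda|\le1/c'$,*
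$$\mathbb Ee^{\lambda Y}\le1+(\lambda+c'\lambda^2)\,\mathbb EY.$$

*Proof.* Put $\psi(y)=e^y-1-y$. For $y\le0$, the power series gives $\psi(\lambda y)\le\lambda^2\psi(-y)$. For $0\le y\le c'-2$,
$$\psi(\lambda y)\le\lambda^2y^2\le\lambda^2(2+y)\psi(-y).$$
The last step is equivalent to $(2+y)e^{-y}+y-2\ge0$, which follows by differentiation. Hence $\psi(\lambda Y)\le c'\lambda^2\psi(-Y)$. Finally, $\mathbb Ee^{-Y}\le1$ gives $\mathbb E\psi(-Y)\le\mathbb EY$. ∎

**Lemma A.3 (One alternative).** *Fix $t,z$, and suppose the per-round log-likelihood ratios against $q^{t,z}$ before round $t$ are at most $c'-2$, with $c'\ge2$. For a safe procedure, $\epsilon\in(0,1]$ and $x>0$,*
$$\mathbb P\big(\text{decision $t$ is invalid at }z,\ \ I_t(z)\le(1-\epsilon)L-2c'x/\epsilon\big)\le2e^{-x}.$$

*Proof.* Let $Y_{<t}$ be the total log-likelihood ratio before round $t$. Under $q^{t,z}$, the decision is invalid at $z$ with probability at most $\delta$. Thus
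$$\mathbb P(\text{invalid at }z,\ Y_{<t}\le L-x)\le e^{L-x}\delta=e^{-x}.$$
Take $\lambda=\epsilon/c'$. Applying Lemma A.2 in each round gives
$$\mathbb E\exp[\lambda Y_{<t}-\lambda(1+\epsilon)I_t(z)]\le1.$$
Outside an event of probability $e^{-x}$, therefore, $Y_{<t}\le(1+\epsilon)I_t(z)+c'x/\epsilon$. Under the stated bound on $I_t(z)$, this is at most $L-x$. ∎

### A.2 Proof of Theorem 3.1

Fix $t$ and set $z=p_t$. Expanding the product in (4) gives an average of products, each with at most one nonnegative factor per past round. The factors in $E^+$ have conditional mean at most one, since $p_{t-k,j}\ge y_k$. The reflected factors do as well.

Markov's inequality gives $\mathbb P(p_t\notin\mathcal C_t)\le\delta/[t(t+1)]$, and these bounds sum to $\delta$. Steps 4, 2 and 3 of SLATE enforce (V1), (V2) and (V3), respectively, throughout $\mathcal C_t$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

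Put $x=Kc+\log(2T/\alpha)$, so that $R=cx$.

**Part (a).** There are at most $c/\varepsilon$ positive levels. A profile is determined by how often it uses each one, so $\log|\mathcal S|\le c^2/\varepsilon$.

Given $t$ and $z$, select $E^+$ for candidate $j$ if $z_j\ge p_{t,j}$, and $E^-$ otherwise. We describe the first case, as the second is its reflection. The gaps $(y_k-p_{t-k,j})_+$ are nonincreasing in $k$. Replace gaps below $\nu$ by zero and round the others down to a level. Extending by zeros gives a profile in $\mathcal S$.

Let $I'$ be the sum of $w_{t-k,j}\,\mathrm{kl}(p_{t-k,j},y_k)$ over all candidates and retained ages. By Lemma A.1, rounding $z_j$ loses at most $c$ of information. A discarded gap $g<\nu$ contributes at most
$$\frac{g^2}{y_k(1-y_k)}\le\frac g{1-y_k}\le\frac1k.$$
These losses sum to at most $c$ per candidate. Hence $I'\ge I_t(z)-2Kc$.

A retained betting factor equals $1+\rho(e^Y-1)$. Here $\rho\in[1-\varepsilon,1]$ is the rounding ratio, and $Y$ is the log-likelihood ratio of the true risk against the line. By convexity, the factor is at least $e^{\rho Y}$. With $\lambda=\varepsilon/c$, Lemma A.2 gives
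$$\mathbb Ee^{-\lambda\rho Y}\le1-\lambda(1-2\varepsilon)\mathbb EY.$$
Multiply over rounds and apply Markov's inequality. Except with probability $e^{-x}$, the logarithm of the selected product is at least $(1-2\varepsilon)I'-cx/\varepsilon$.

This event depends on $z$ only through the selected sides and rounded values. There are at most $(2/\nu+2)^K\le e^{Kc}$ such choices. A union bound over them and over $t\le T$ costs at most $\alpha$. On the remaining event, $z\in\mathcal C_t$ implies
$$(1-2\varepsilon)I_t(z)\le L+2\log(2T)+2Kc+K\log2+\frac{cx+Kc^2}\varepsilon\le L+\frac{3R}\varepsilon.$$
Since $(1-2\varepsilon)^{-1}\le1+4\varepsilon\le2$, we obtain $I_t(z)\le\ell_+$.

**Part (b).** Use the grid formed by $1$ and the multiples of $\nu$ in $[0,1]$. It has at most $e^c$ points. Apply Lemma A.3 with $c'=c$ and $\epsilon=\varepsilon$ to every grid vector and every $t\le T$. The total failure probability is at most $2Te^{Kc-x}=\alpha$.

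A violation of (V1) or (V2) persists when $z$ is rounded up to the grid. A violation of (V3) persists when it is rounded down. Either rounding changes $I_t$ by at most $Kc$. Invalidity at $z$ therefore implies
$$I_t(z)>(1-\varepsilon)L-2R/\varepsilon-Kc\ge\ell_-.\qquad∎$$

**Corollary 3.3.** Both claims follow by induction on $t$, since $W$ is nonincreasing. If SLATE's earlier exposures are at least $W(\bar U_i(\ell_+))$, then $I_t$ dominates the sum in (5). Part (a) gives $U_t\le\bar U_t(\ell_+)$.

If a safe procedure's earlier exposures are at most $W(\bar U_i(\ell_-))$, then $I_t(\bar U_t(\ell_-))\le\ell_-$. By part (b), its next decision is valid at $\bar U_t(\ell_-)$. ∎

### A.4 Descent and barriers

Assume (6). For SLATE, take $\varepsilon=(\log L)^{-1/2}$. Let $\mathcal G$ be the event in Theorem 3.2(a) for $T_0=\lceil\exp(L/\log^2L)\rceil$ and $\alpha=1/L$. Then $R=O(L/\log L)$, so $\mathbb P(\mathcal G)\to1$ and $\nu\ell_+\to a$.

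The function $\Phi$ is finite and continuous on $[p,1]$. For $z\ge p+\nu$, monotonicity of the integrand gives
$$\Phi(z-\nu)\le\nu\sum_{k\ge1}\mathrm{kl}(p,\max\{p,z-k\nu\})\le\Phi(z).\tag{A.1}$$
The mirrored inequalities hold below $p$.

**Lemma A.4 (Descent).** *Suppose all candidates have constant risk $p$ and $v$ is uniform. Let $y\in(p,1]$ satisfy $W(z)\Phi(z)>a$ on $[y,1]$. There is a constant $C$ such that, for large $L$ and on $\mathcal G$, SLATE has $U_t\le y$ for $CL\le t\le T_0$.*

*Proof.* By uniform continuity, choose $h>0$ with $y-2h>p$ and $W(z)\Phi(z-2h)>a+h$ on $[y,1]$.

Suppose $U_i\le z$ for $t_0\le i\le T_0$, where $z\in[y,1]$. The exposure is then at least $W(z)$ in those rounds. The functions $I_{t,j}$ coincide and are convex. For $t_0+1/\nu\le t\le T_0$, Jensen's inequality and (A.1) show that every vector with average at least $z-h$ has information at least
$$W(z)\,\Phi(z-h-\nu)/\nu>\ell_+.$$
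Thus $U_t\le z-h$ in these rounds. Starting from $z=1$, at most $\lceil1/h\rceil$ repetitions reach $y$. Each takes $\lceil1/\nu\rceil=O(L)$ rounds. ∎

For $z\in(\beta,1)$, let $\tau(z)$ be the first round in which the exposure exceeds $W(z)$ or a candidate is recommended. The decision in that round is invalid whenever all candidate risks are at least $z$.

**Lemma A.5 (Barrier).** *Suppose the risks are constant with minimum $p$. If $\max\{p,\beta\}<z<1$ and $W(z)\Phi(z)<a$, there is $b>0$ such that every safe procedure has $\mathbb P(\tau(z)\le\delta^{-b})\to0$.*

*Proof.* Consider the vector with coordinates $\max\{z,p_j\}$. On $\{\tau(z)=t\}$, decision $t$ is invalid there. Also, $\mathrm{kl}(p_j,\max\{p_j,q\})$ is nonincreasing in $p_j$. By (A.1), the information at this vector is therefore at most
$$W(z)\Phi(z)/\nu\le(1-2\epsilon)L$$
for some fixed $\epsilon>0$ and all large $L$.

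Lemma A.3 applies with the constant $c'=2-\log(1-z)$ and $x=\epsilon^2L/(2c')$. It gives $\mathbb P(\tau(z)=t)\le2\delta^{\epsilon^2/(2c')}$. Sum over $t\le\delta^{-b}$ for any positive $b<\epsilon^2/(2c')$. ∎

### A.5 Proof of Theorem 4.1

**A pilot.** For $\lceil L\rceil$ rounds, execute each candidate with probability $W(1)/K$. This is safe on every path. Select the candidate with the smallest empirical risk $\hat p$. On the constant path, with probability tending to one, it has risk $p$ and $|\hat p-p|\le L^{-1/3}$. Afterwards use only this candidate, with fresh data and no completion declarations.

**Part (a).** Run SLATE after the pilot. It is safe conditionally on the pilot, and Lemma A.4 applies with $y=\beta$.

**Part (b).** By continuity, some $z\in(\beta,1)$ has $W(z)\Phi(z)<a$. Apply Lemma A.5 and use $\tau_0\ge\tau(z)$.

**Part (c).** After the pilot, use exposure one for $\lceil1/\nu\rceil$ rounds, and then follow SLATE. All recommendations come from (4), so they are safe. Whenever the last $\lceil1/\nu\rceil$ exposures equal one, every $z\ge\beta$ has $I_t(z)\ge\Phi(\beta-\nu)/\nu>\ell_+$. On $\mathcal G$, this gives $U_t\le\beta$ and a next exposure of one. Induction continues to $T_0$.

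**Comparing the thresholds.** If $s\,\mathrm{kl}(p,\beta)\ge\Phi(\beta)$, convexity gives $\Phi(z)\ge\Phi(\beta)[1+(z-\beta)/s]$ for $z\ge\beta$. Hence $\gamma=\Phi(\beta)$. Otherwise, $W\Phi$ has a negative right derivative at $\beta$, so $\gamma<\Phi(\beta)$. ∎

### A.6 Proof of Theorem 4.2

**Part (a): a statistic with nonnegative mean.** Fix $0<\zeta<b-2$ and set
$$N=\lceil\delta^{-2-\zeta}\rceil,\quad B=\sqrt N\,\delta^{-\zeta/4},\quad k=\lceil L/\sqrt{\log L}\rceil,\quad h=(\log L)^{-1/4}.$$
Run the pilot and condition on it. If $\hat p>\beta-h$, use the baseline forever. Otherwise, restart the clock and execute the selected candidate with probability $w=W(1)$. Define
$$Y_t=\frac{\mathbf 1\{J_t\ne0\}(X_t-\hat p)}w,\qquad F_t=\prod_{i=1}^k\left(Y_{t-2i}Y_{t-2i+1}+\frac{\nu^2}4\right)\quad(t>2k).$$
The $Y_t$ are independent with means $p_t-\hat p$. Numbers within $\nu$ of each other have product at least $-\nu^2/4$. Therefore $\mathbb EF_t\ge0$ on every admissible path.

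For large $L$, we have $2k\nu\le h/2$. Thus $p_t>\beta$ implies
$$\mathbb EF_t\ge\mu:=(h/2)^{2k}=e^{-o(L)}.$$

**Part (a): a random recommendation time.** Choose $\tau$ uniformly from $\{2k+1,\dots,2k+N\}$, independently of the data. Recommend the candidate only in round $\tau$, and only if $\sum_{2k<t\le\tau}F_t\le2B$.

Changing one $Y_i$ changes any partial sum by at most $d=4k(2/w^2)^k=e^{o(L)}$. By McDiarmid's inequality, each partial sum differs from its mean by more than $B$ with probability at most
$$2\exp\big(-2B^2/[(N+2k)d^2]\big).$$
For large $L$, all $N$ deviations are therefore at most $B$, except with probability $\delta/2$.

On this event, a recommendation implies that at most $3B/\mu$ rounds in $(2k,\tau]$ were unsafe. An error then requires $\tau$ to be one of the first $3B/\mu$ unsafe rounds. These form a deterministic set, so the error probability is at most
$$\frac\delta2+\frac{3B}{\mu N}\le\frac\delta2+\delta^{1+\zeta/4-o(1)}\le\delta.$$

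On the constant path, a successful pilot gives $\hat p\le\beta-h$ and $\mathbb EF_t\le(L^{-2/3}+\nu^2/4)^k\le1/N$ for large $L$. The tested sum is then at most $B+1\le2B$ with probability tending to one. The total time is below $\delta^{-b}$.

**Part (b): a thinned experiment.** Set $z=(1+\beta)/2$, $w=W(z)\le2s/(1-\beta)$ and $\tau=\tau(z)\le\tau_0$. Reveal every draw variable, and reveal all candidate outcomes in rounds where it is at most $w$. The event $\{\tau=t\}$ is determined by these observations before round $t$, together with the seed and baseline outcomes.

A *tent* centered at $t$ replaces the risk of each candidate $j$ in round $i$ by $\max\{p_j,z-\nu|i-t|\}$. It affects only rounds with $|i-t|<m:=\lceil1/\nu\rceil$. Let $\Lambda_t$ be its likelihood ratio against the constant path in the thinned experiment. Let $A_t$ be the part contributed by rounds before $t$.

Each per-round ratio has mean one and equals one with probability at least $1-w$. It lies in $[1/C,C]$ for a constant $C\ge1$ depending only on $z$ and the risks, because $p>0$. For large $L$ and any real $\lambda$,
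$$\max\{\mathbb EA_t^\lambda,\ \mathbb E\Lambda_t^\lambda\}\le(1+wC^{|\lambda|})^{2m}\le\exp(3wC^{|\lambda|}L/a).$$
Put $x=(2-b)/5$, and choose $s_0$ so that $3wC^{4/x}/a\le x$ whenever $s<s_0$. Taking $\lambda=2$ and $\lambda=-4/x$ gives
$$\mathbb E\Lambda_t^2\le e^{xL},\qquad\mathbb P(A_t<e^{-xL})\le e^{-3L}.$$

**Part (b): hidden tents.** Let $T=\delta^{-b}$, and fix a residue class modulo $2m$. At each of its rounds $t\le T$, independently plant a tent with probability $\rho=T^{-1/2}e^{-xL}$. The resulting paths are admissible. Put
$$Z_t=\prod_{t'<t}(1-\rho+\rho\Lambda_{t'}),$$
where $t'$ runs over that class. Along the class, $Z_t$ is a mean-one martingale under the constant path. Its variance is at most $\exp(T\rho^2e^{xL})-1=O(e^{-xL})$.

Let $\mathcal H$ be the event that $Z_t\ge1/2$ and $A_t\ge e^{-xL}$ for all $t\le T$, in all $2m$ classes. Doob's inequality and union bounds give $\mathbb P(\mathcal H)\to1$.

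The procedure errs if $\tau$ is the center of a planted tent. For each class, safety therefore implies
$$\delta\ge\rho\sum_t\mathbb E[Z_tA_t\mathbf 1\{\tau=t\}]\ge\frac\rho2e^{-xL}\sum_t\mathbb P(\mathcal H,\ \tau=t).$$
Summing over classes gives
$$\mathbb P(\mathcal H,\ \tau\le T)\le4m\,\delta\,T^{1/2}e^{2xL}=4me^{-xL/2}\to0.\qquad∎$$

### A.7 Proof of Theorem 4.3

On $(p,1]$, the function
$$W(z)\Phi(z)=s\cdot\frac{\Phi(z)}{z-p}\cdot\frac{z-p}{z-\beta_0}$$
is increasing, since $\Phi$ is convex and $p>\beta>\beta_0$.

Suppose $a<\gamma_K$. If $z_K<1$, then $W\Phi\ge\gamma_K$ on $[z_K,1]$, and Lemma A.4 gives $U_t\le z_K$ after $O(L)$ rounds. If $z_K=1$, this bound always holds. After another $\lceil1/\nu\rceil$ rounds, every $j$ and every $z\le\theta$ satisfy
$$I_{t,j}(z)\ge\frac{W(z_K)\Phi(\theta+\nu)}{K\nu}>\ell_+.$$
On $\mathcal G$, SLATE then declares completion.

Suppose $a>\gamma_K$. Choose $z\in(p,z_K)$ with $W(z)\Phi(\theta)/K<a$. Since $\Phi(z)\le\Phi(\theta)/K$, Lemma A.5 applies to $z$.

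A declaration in a round $t<\tau(z)$ recommends the baseline. In that round, (A.1) gives $\sum_jI_{t,j}(\theta)\le W(z)\Phi(\theta)/\nu$. Some $j$ therefore has $I_{t,j}(\theta)\le(1-2\epsilon)L$, for a fixed $\epsilon>0$ and large $L$. The declaration is invalid at the vector with $\theta$ in coordinate $j$ and $p$ elsewhere.

Apply Lemma A.3 with $c'=2-\log\theta$ and $x=\epsilon^2L/(2c')$. A union bound over $j$ and $t\le\delta^{-b}$ completes the proof for small $b>0$. ∎

### A.8 Proof of Theorem 5.1

Use the tent heights $g_k=(m-|k|)\nu$ for $|k|<m$. In the construction, take $m=\lfloor\Delta/\nu\rfloor$. Then $p_t>\beta$ implies $p_{t+k}\ge p+g_k$. In the converse, take $m=\lfloor\Delta/\nu\rfloor+1$, so that the peak $p+g_0$ exceeds $\beta$. In both cases, (8) gives
$$m\to\infty,\qquad\log m=o(D),\qquad\sum_{k=1}^{m-1}g_k^2=(2+o(1))\sigma^2D.\tag{A.2}$$

**The procedure.** Fix a small $\epsilon>0$, and define $\mu>0$ by $2\mu^2=1-\xi-2\epsilon$. Let $T=\lfloor e^{\kappa D}\rfloor$ for a fixed $0<\kappa<2(1+\mu)^2$. Note that $\kappa<6$.

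Use exposure $W(1)$ for $m$ rounds, and $W(\beta+2C\Delta)=1-o(1)$ afterwards. The constant $C$ is chosen below. Put $Y_t=\mathbf 1\{J_t=1\}(X_t-p)/w_{t,1}$ and, for $t>2m$,
$$S_t=\sigma^{-2}\sum_{k=1}^{m-1}g_kY_{t-k},\qquad H_t=\sigma^{-2}\sum_{|k|<m}g_kY_{t+k}.$$
Recommend the candidate in round $t>2m$ if it has not been retired and $S_t\le\epsilon D$. Retire it, using the baseline forever, as soon as one of the following occurs:

- the average of the last $m$ values of $Y$ exceeds $C\Delta$;
- a completed statistic $H_t$ exceeds $4(1+\mu)D$;
- round $T$ has ended.

For the analysis, continue the $Y_t$ as though retirement never occurred. They are then independent, with means $p_t-p$ and absolute values at most $1/W(1)$.

**Collection safety.** Since $m\Delta^2\sim6\sigma^2D$, Hoeffding's inequality lets us choose $C$ so that each moving average is within $C\Delta$ of its mean except with probability $e^{-8D}$. This holds for all averages except with probability $e^{-2D}\le\delta/2$. On that event, an unretired candidate in round $t>m$ has
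$$p_t\le p+2C\Delta+m\nu\le\beta+2C\Delta,$$
so (V1) holds. On the constant path, the same event prevents retirement by the first rule.

**Tail estimates.** We use this case of the Gärtner–Ellis theorem [6, Theorem 2.3.6]. Suppose $D^{-1}\log\mathbb Ee^{\lambda V}\to v_1\lambda+v_2\lambda^2$ for all real $\lambda$, where $v_2>0$. Then for $x>0$, each of $\mathbb P(V>(v_1+x)D)$ and $\mathbb P(V\le(v_1-x)D)$ equals $\exp[-(x^2/(4v_2)+o(1))D]$.

On the constant path and on the tent centered at $t$, the relevant $Y_i$ are bounded with variance $\sigma^2+o(1)$, and $\max_kg_k\to0$. Taylor expansion and (A.2) give these values of $(v_1,v_2)$:

| Statistic | Constant path | Tent at $t$ |
|---|---|---|
| $S_t$ | $(0,1)$ | $(2,1)$ |
| $H_t$ | $(0,2)$ | $(4,2)$ |

On the constant path, $S_t\le\epsilon D$ with probability tending to one. Each $H_t$ causes retirement with probability $\exp[-(2(1+\mu)^2+o(1))D]=o(1/T)$. The expected service fraction thus tends to one.

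**Recommendation safety.** Both statistics increase stochastically with the risks. On any admissible path with $p_t>\beta$, for large $D$,
$$\mathbb P(S_t\le\epsilon D)\le e^{-(1-\epsilon)D},\qquad\mathbb P(H_t>4(1+\mu)D)\ge\pi:=e^{-(2\mu^2+o(1))D}.$$
List the unsafe rounds in $(2m,T]$ as $t_1<t_2<\cdots$. A recommendation at $t_i$ requires $S_{t_i}\le\epsilon D$. It also requires that none of $H_{t_{i-2m}},H_{t_{i-4m}},\dots$ caused retirement. These statistics use disjoint sets of rounds before $t_i$, so they are independent. The probability of any unsafe recommendation is at most
$$\sum_{i\ge1}e^{-(1-\epsilon)D}(1-\pi)^{\lfloor(i-1)/(2m)\rfloor}=\frac{2m}\pi e^{-(1-\epsilon)D}=e^{-(\xi+\epsilon+o(1))D}\le\frac\delta2.$$
As $\epsilon\to0$, $2(1+\mu)^2$ tends to $(\sqrt2+\sqrt{1-\xi})^2$. This proves attainability.

**Likelihood ratios for the converse.** Now use all potential outcomes of the candidate. Let $\mathbb P$ denote the constant path and $\mathbb Q$ a single tent. Write the tent's likelihood ratio as $\Lambda=AB$, where $A$ uses the rounds before its center and $B$ the others. For fixed real $\lambda$, Taylor expansion and (A.2) give
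$$\log\mathbb EA^\lambda=(\lambda^2-\lambda+o(1))D,\qquad\log\mathbb E\Lambda^\lambda=2(\lambda^2-\lambda+o(1))D.\tag{A.3}$$
Chernoff's inequality yields, for every $\epsilon>0$,
$$\mathbb P(A<e^{-(1+\epsilon)D})\to0,\qquad\mathbb Q(A>e^{(1+\epsilon)D})\to0.\tag{A.4}$$
The same estimates hold for $B$.

Suppose that, along a subsequence, safe procedures serve for $T$ rounds with $D^{-1}\log T$ exceeding the constant in (9) by a fixed amount. Some residue class modulo $2m$ in $(m,T]$ has expected service fraction at least $1/2-o(1)$. Call its rounds $t_1<\dots<t_n$, so that $\log n\ge\log T-o(D)$.

Choose a small $\epsilon>0$, and define $\kappa$ and $\mu>0$ by
$$\kappa=1-\xi+2\epsilon,\qquad2\mu^2=\kappa+\epsilon.$$
For small enough $\epsilon$, we have $\mu<1$ and $\log n\ge[2(1+\mu)^2+\epsilon]D$. Independently plant a tent at each $t_i$ with probability $\rho=e^{\kappa D}/n$. The resulting law has density $Z=\prod_i(1-\rho+\rho\Lambda_i)$ with respect to $\mathbb P$.

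**The tents are undetectable.** Put $y=2+4\mu$ and $\Lambda_i'=\Lambda_i\mathbf 1\{\Lambda_i\le e^{yD}\}$. Using (A.3) at $\lambda=1+\mu$,
$$1-\mathbb E\Lambda_i'\le e^{-\mu yD}\,\mathbb E\Lambda^{1+\mu}=e^{-(2\mu^2+o(1))D},$$
$$\mathbb E\Lambda_i'^2\le e^{(1-\mu)yD}\,\mathbb E\Lambda^{1+\mu}=e^{(y-2\mu^2+o(1))D}.$$
Let $Z'=\prod_i(1-\rho+\rho\Lambda_i')\le Z$. Since $\kappa<2\mu^2$, the first bound gives $\mathbb EZ'\to1$. Since $2\kappa+y-2\mu^2<2(1+\mu)^2$, the second gives
$$\mathbb EZ'^2\le\exp(n\rho^2\,\mathbb E\Lambda_i'^2)\to1.$$
Hence $Z'\to1$ in probability, and $\mathbb P(Z\ge0.9)\to1$.

**Some tent is served.** Let $G_i$ indicate that the candidate is recommended at $t_i$ and $A_i\ge e^{-(1+\epsilon)D}$. By (A.4), $\mathbb E\sum_iG_i\ge(1/2-o(1))n$. Therefore
$$\mathbb P\Big(\sum_iG_i\ge n/10\Big)\ge4/9-o(1).$$
Put $B_i'=B_i\mathbf 1\{B_i\le e^{2D}\}$. Then $\mathbb EB_i'\to1$ by (A.4), and $\mathbb EB_i'^2\le e^{2D}$. Moreover, $B_i'$ is independent of everything determined before the outcome at $t_i$, including $G_i$. The martingale sum $\sum_iG_i(B_i'-\mathbb EB_i')$ thus has variance at most $ne^{2D}=o(n^2)$. Eventually, with $\mathbb P$-probability at least $0.4$,
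$$Z\ge0.9\quad\text{and}\quad\sum_iG_iB_i'\ge n/11.\tag{A.5}$$

Under the planted law, condition on all outcomes and all of the procedure's randomness. The planting indicators remain independent, with probabilities
$$\frac{\rho\Lambda_i}{1-\rho+\rho\Lambda_i}\ge\frac12\min\{1,\rho\Lambda_i\}\ge\frac\rho2e^{-(1+\epsilon)D}G_iB_i'.$$
The last step uses $\rho e^D\le1$. On (A.5), their sum over recommended rounds is at least $e^{(\epsilon-\xi)D}/22$, which eventually exceeds $10\delta$.

The conditional probability of an unsafe recommendation is then at least $1-e^{-10\delta}\ge3.6\delta$, since $\delta\le1/4$. Its unconditional probability is at least $0.9\cdot0.4\cdot3.6\,\delta>\delta$. This contradicts safety. ∎

### A.9 Proof of Proposition 5.2

Use the tents from the preceding converse, and fix $\epsilon>0$.

**Part (a).** Under the tent centered at $t>m$, a recommendation in round $t$ has probability at most $\delta_t$. By (A.4), its probability on the constant path is at most $e^{(1+\epsilon)D}\delta_t+o(1)$, uniformly in $t$. Summing gives
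$$T/2\le m+\delta e^{(1+\epsilon)D}+o(T).$$
Take logarithms and let $\epsilon\to0$.

**Part (b).** Choose rounds $t_1<\dots<t_n$ in $(T/2,T]$, spaced $2m$ apart, with $n\ge T/(4m)-1$. We may assume $n\ge1$, since $\log m=o(D)$. Let $\mathcal E_i$ be the event that the candidate is recommended at $t_1,\dots,t_i$, and let $\mathcal E_0$ be certain.

Some $i$ satisfies $\mathbb P(\mathcal E_{i-1}\setminus\mathcal E_i)\le1/n$. Under the tent centered at $t_i$, we have $\mathbb Q(\mathcal E_{i-1})=\mathbb P(\mathcal E_{i-1})\ge1/2$ and $\mathbb Q(\mathcal E_i)\le\delta\le1/4$. By (A.4),
$$\frac14\le\mathbb Q(\mathcal E_{i-1}\setminus\mathcal E_i)\le\frac{e^{(1+\epsilon)D}}n+o(1).$$
Thus $\log T\le(1+\epsilon+o(1))D$, and $\epsilon$ was arbitrary. ∎
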